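\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{\bfseries Selecting Kernels for Monotone Pairs:\\ A Noncomputable Polyhedral Example and a Procedure for the Strongly Monotone Case}
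\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Proximal methods based on a monotone pair $(F,v)$ need the kernel $v$ as an input. We ask whether a kernel can be found when one is known to exist, for polyhedral operators with rational data. We construct a piecewise linear-quadratic function on $\R^{43}$, with a unique critical point, whose Clarke subdifferential forms a monotone pair with a bi-Lipschitz bijection but with no computable injective map, on any neighbourhood of that point. The oracles that compute a kernel for it are exactly those of PA degree. In the opposite direction, suppose that $F^{-1}$ is everywhere defined and single-valued on a full-dimensional rational polytope $Y$. If $F$, with its values restricted to $Y$, forms a strongly monotone pair with a Lipschitz map, then it does so with a piecewise affine map, which is found by solving finitely many systems of linear matrix inequalities.
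\end{abstract}

\paragraph{Keywords:} Non-monotone inclusions, monotonicity of pairs of operators, warped resolvents, polyhedral operators, computable analysis.

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 49J53, 03D78, 90C26.

\section{Introduction}

We are concerned with the inclusion
\begin{equation}\label{main}
0\in F(x),
\end{equation}
where $F:\R^n\rightrightarrows\R^n$ need not be monotone. The leading example is the subdifferential of a nonconvex function. Following Adly, Cojocaru and Le \cite{ACL}, the pair $(F,v)$ is called monotone if
\begin{equation}\label{pair}
\langle y-\tilde y,\,v(x)-v(\tilde x)\rangle\ge0\qquad\text{for all }(x,y),(\tilde x,\tilde y)\in\gra F.
\end{equation}
Le, Dao and Th\'era \cite{LDT} combined this inequality with the warped resolvents of B\`ui and Combettes \cite{BC} in the Generalized Proximal Point Algorithm
\[
(\textbf{GPPA}):\qquad x_{j+1}=(\gamma F+v)^{-1}(v(x_j)),\qquad\gamma>0.
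\]
They proved that it converges to a solution of \eqref{main} if one exists, $\gra F$ is closed, $v$ is a homeomorphism and $\gamma F+v$ is onto. For a strongly monotone pair with $v$ Lipschitz, the points $v(x_j)$ converge linearly.

All of this presupposes that the kernel $v$ is available. For the gradient of a quadratic function with Hessian $A$, the choice $v=A+\eps\Id$ works for small $\eps>0$ \cite[Section~5]{LDT}. That paper ends by asking for an explicit procedure that selects $v$ for other operators. Le, Mazgouri and Th\'era \cite{LMT} gave constructions for arbitrary matrices, and for $C^1$ maps near a point where the derivative is invertible. Kernels coming from a fixed metric can be tested by matrix inequalities \cite[Proposition~4.1]{QWC}, while the splitting methods of \cite{LMT2} take the kernel as given. A natural next class is that of polyhedral operators. It contains the optimality systems of quadratic programs with inequality constraints, as well as the sign operators used as examples in \cite{LDT}.

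Our first contribution is to show that, for this class, \emph{the requested procedure does not exist}. In Theorem~\ref{t:main} we construct one rational piecewise linear-quadratic function $f$ on $\R^{43}$ such that $F=\partial f$ is polyhedral and has a bi-Lipschitz kernel, with which (\textbf{GPPA}) converges linearly. Yet no injective map that satisfies \eqref{pair} on some neighbourhood of the solution can be evaluated by a computer program, whatever running time is allowed. We also determine exactly how much noncomputable information a kernel requires: the amount needed to find a path in every infinite computable binary tree. The theorem concerns selection and not recognition. An undecidability result for the existence of kernels would still allow a search that succeeds whenever a kernel exists, and our example excludes such a search.

Our second contribution is a search of precisely this kind for strongly monotone pairs with a Lipschitz kernel, when the values of $F$ are restricted to a polytope on which $F^{-1}$ is a single-valued map. We prove that the kernel can then be replaced by a piecewise affine one, so that an explicit sequence of linear matrix inequalities finds a kernel whenever one exists (Theorem~\ref{t:strong}). We give no bound on the length of this search.

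The negative result rests on the rigidity of \eqref{pair}. A kernel must flatten the hypersurfaces where $f$ has a kink, and some of its coordinates must be constant along the segments on which $f$ has a constant subgradient. We arrange these segments so that one coordinate of every kernel is an invariant function of a prescribed polyhedral relation (Theorem~\ref{t:transfer}). Other ingredients are classical. Recursively inseparable sets were used by Pour-El and Richards \cite{PR} to produce a computable differential equation without computable solutions. Piecewise affine simulations of machines appear in \cite{KCG,BBKPT}, and Korda \cite{Korda} uses a machine simulation to prove that Lyapunov stability is undecidable. Searching for piecewise certificates by matrix inequalities is familiar from control theory \cite{JR}.

Section~\ref{s2} collects the background. Section~\ref{s3} relates kernels to invariant functions, and Section~\ref{s4} contains the main theorem. Section~\ref{s5} treats strongly monotone pairs, and Section~\ref{s6} concludes.

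\section{Notations and background material}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first basis vector, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The operator $\Sign$ is the subdifferential of $|\cdot|$, and $\clip(t,c)$ is the projection of $t$ onto $[-c,c]$. The pair $(F,v)$ is \emph{$\alpha$-strongly monotone}, where $\alpha>0$, if the left side of \eqref{pair} is at least $\alpha\|x-\tilde x\|^2$.

An operator is \emph{polyhedral} if its graph is a finite union of closed convex polyhedra. A continuous map is \emph{piecewise affine} (respectively \emph{piecewise linear-quadratic}, PLQ) if its domain is covered by finitely many polyhedra on which it is affine (respectively quadratic). These objects are \emph{rational} if all the defining coefficients are.

A finite family of hyperplanes, or \emph{arrangement}, partitions the space into relatively open convex \emph{cells}. The open cells are called \emph{chambers}. A PLQ function $f$ is quadratic on the chambers of some arrangement. Its Clarke subdifferential $\partial f(x)$ is the convex hull of the gradients of the linear pieces of the directional derivative $f'(x;\cdot)$. It is upper semicontinuous, with nonempty compact convex values \cite{Clarke}.

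\begin{definition}
A \emph{kernel} of $F$ on an open set $\Omega$ is a continuous injective map $v:\Omega\to\R^n$ that satisfies \eqref{pair} whenever $x,\tilde x\in\Omega$. It is a \emph{local kernel} if $0\in\Omega$.
\end{definition}

Some injectivity is necessary here, since constant maps satisfy \eqref{pair}. By invariance of domain, a kernel is a homeomorphism onto an open set. A bi-Lipschitz kernel on $\R^n$ also has closed range, so it is bijective.

A map $v$ is \emph{computable} if an algorithm, given access to arbitrarily accurate rational approximations of $x$, returns $v(x)$ to any requested accuracy \cite{Weihrauch}. Such a map is continuous. A set $X\subseteq\N$ \emph{computes} $v$ if the algorithm may also query $X$. With $(\phi_i)$ the standard list of partial computable functions, let
\[
A_+=\{i:\phi_i(i)=0\},\qquad A_-=\{i:\phi_i(i)=1\}.
\]
These sets are infinite, disjoint and computably enumerable. A \emph{separator} is a set that contains $A_+$ and misses $A_-$. No separator is computable: if $\phi_i$ were its characteristic function, either value of $\phi_i(i)$ would give a contradiction. A set has \emph{PA degree} if it computes a separator. (The letters refer to Peano arithmetic.)

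\begin{lemma}[{\cite{JS}, \cite[Chapter~10]{Soare}}]\label{l:PA}
A set has PA degree if and only if it computes an infinite path in every infinite computable binary tree.
\end{lemma}

Finally, a \emph{counter machine} has finitely many states, among them an initial state $q_0$ and a final state $q_f$, and three counters with values in $\N$. Each state other than $q_f$ carries one instruction. It either increments a counter and moves to a given state, or tests a counter, decrements it if it is nonzero, and moves to a state determined by the test. A configuration is \emph{accepting} if its run reaches $(q_f,0,0,0)$.

\begin{lemma}[{\cite[Chapter~14]{Minsky}}]\label{l:Minsky}
For every computably enumerable $A\subseteq\N$ there is a counter machine for which $(q_0,i,0,0)$ is accepting if and only if $i\in A$.
\end{lemma}

Minsky's simulation uses two counters and the input $2^i$. The third counter serves to compute $2^i$ from $i$.

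\section{Kernels and Invariant Functions}\label{s3}

Let $k\ge2$ and $\Pi=\{z\in\R^k:z_2\ge0\}$. Let $R\subseteq\Pi\times\Pi$ be a finite union of rational polyhedral cones that contains the diagonal of $\Pi$. A function $U$ is \emph{invariant} if $U(z)=U(z')$ whenever $(z,z')\in R$ and both points belong to its domain.

\begin{theorem}\label{t:transfer}
From $R$ and an integer $L\ge1$ one can construct a rational PLQ function $f$ on $\R^n$, $n=5k+3$, which is positively homogeneous of degree two and has the following properties.
\begin{enumerate}
\item\label{i:poly} The operator $F=\partial f$ is rational and polyhedral, and $\zer F=\{0\}$.
\item\label{i:suff} Suppose that some invariant $U:\R^k\to\R$ is $L$-Lipschitz for $\|\cdot\|_\infty$ and satisfies $U(z)=z_1$ when $z_2\le0$. Then $F$ has a bi-Lipschitz kernel on $\R^n$.
\item\label{i:nec} For every local kernel $v$ of $F$ there are a rational $r>0$ and a continuous invariant $V$ on $\Pi\cap[-r,r]^k$ such that
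\begin{equation}\label{signs}
V(-ae_1)<0<V(ae_1)\qquad(0<a\le r).
\end{equation}
This $V$ is a coordinate of $v-v(0)$ composed with a computable semialgebraic map.
\end{enumerate}
\end{theorem}

\subsection{The construction}

Write $x=(p,s)$, $p=(\bar p,\mu)$ and $\bar p=(z,\zeta,z',\zeta',b,\lambda)$, where $z,\zeta,z',\zeta',b\in\R^k$ and $\lambda,\mu,s\in\R$. Put $\omega_j=(z_j,\zeta_j)$ and $\omega_j'=(z_j',\zeta_j')$. Let $d$ be the $\|\cdot\|_\infty$-distance from $(z,z')$ to $R$, and define, for $1\le j\le k$,
\begin{align*}
\beta_j&=\clip\bigl(b_j,(\lambda-d)_+\bigr),&\beta_0&=(d-|\lambda|)_+,\\
\beta_j'&=\clip\bigl(b_j,(-\lambda-d)_+\bigr),&\rho&=\bigl(\min\{-z_2,\,-\lambda-d\}\bigr)_+.
\end{align*}
Each of these $2k+2$ functions $\ell$ is a rational, positively homogeneous, piecewise affine function of $\bar p$ with $|\ell|\le\|p\|_1$. Choose a function $H_\ell(\bar p)$, a sum of absolute values of rational linear forms, such that $H_\ell\pm\ell$ are convex. Large multiples of the forms defining an arrangement for $\ell$ will do. Set $H(p)=\|p\|_1+\sum_\ell H_\ell(\bar p)$.

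With the unit vectors $o_+=(1,0)$ and $o_-=(3/5,4/5)$, define a convex function on $\R^2\times\R$ by
\[
\varphi(\omega,t)=\max\bigl\{\|\omega\|^2,\ \langle o_+,\omega\rangle^2+t_+^2,\ \langle o_-,\omega\rangle^2+t_-^2\bigr\}.
\]
It satisfies $\varphi(\omega,0)=\|\omega\|^2$, and it is PLQ because
\begin{equation}\label{cell}
\varphi(\omega,t)=\langle o_\pm,\omega\rangle^2+\max\{\langle o_\pm^\perp,\omega\rangle^2,\,t^2\}\qquad\text{when }\pm t\ge0.
\end{equation}
Finally, let $K=16L^2$ and
\begin{gather*}
E=\beta_0^2+\sum_{j=1}^k\bigl(\varphi(\omega_j,\beta_j)+\varphi(\omega_j',\beta_j')\bigr),\qquad g=K(E+H^2),\\
\kappa=\bigl(\rho-|s-z_1|\bigr)_+,\qquad f(p,s)=g(p)-s^2+\tfrac12\kappa^2.
\end{gather*}

One may think of $z$ and $z'$ as two registers. Moving inside a level set of $g$, one can erase $z'$ when $\lambda$ is negative enough, erase $z$ when $\lambda$ is positive enough, and pass from one regime to the other when $(z,z')\in R$. The term $\kappa^2$ imposes the signs in \eqref{signs}.

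\begin{proof}[Proof of Theorem~\ref{t:transfer}\ref{i:poly}]
Restrict $g$ to a line $\tau\mapsto p(\tau)$. Dots denote derivatives in $\tau$, and $[\dot\ell]$ is the right derivative of $\ell$ minus its left derivative. Away from finitely many points, $H^2$ and all terms of $E$ have nonnegative second derivative.

At a given $\tau$, let $(\xi,\xi_0)$ be a subgradient of $\varphi$ at $(\omega_j,\beta_j)$. Then $|\xi_0|\le2|\beta_j|\le2H$, and $\varphi(\omega_j,\beta_j)-\langle\xi,\omega_j\rangle-\xi_0\beta_j$ is minimal at $\tau$. Hence the derivative of $\varphi(\omega_j,\beta_j)$ jumps by at least $-2H|[\dot\beta_j]|$. The other terms of $E$ obey the same bound. The derivative of $H^2$ jumps by $2H[\dot H]$, and $[\dot H_\ell]\ge|[\dot\ell]|$. Therefore
\begin{equation}\label{jump}
[\dot g]\ge2KH\Bigl(|[\dot\rho]|+\bigl[\tfrac{d}{d\tau}\|p\|_1\bigr]\Bigr)\ge0,
\end{equation}
and $g$ is convex.

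Fix $x=(p,s)$ and treat $\kappa=\kappa(x)$ as a constant. Since $0\le\kappa\le\rho(p)\le H(p)$, \eqref{jump} shows that $g+\kappa\rho$ is convex near $p$. Let $G(x)$ be its subdifferential at $p$. We have
\[
f'(x;(\dot p,\dot s))=(g+\kappa\rho)'(p;\dot p)-2s\dot s-\kappa\,|\cdot|'(s-z_1;\dot s-\dot z_1).
\]
The two nonlinear terms depend on the independent variables $\dot p$ and $\dot s-\dot z_1$. Thus
\begin{equation}\label{F}
F(x)=\bigl\{(\xi+me_1,\,-2s-m):\ \xi\in G(x),\ m\in\kappa\Sign(s-z_1)\bigr\}.
\end{equation}

Take a rational arrangement on whose cells $g$ is quadratic, $\rho$ and $\kappa$ are affine, and $\Sign(s-z_1)$ is constant. As $x$ runs through one cell, the functions $(g+\kappa\rho)'(p;\cdot)$ are linear on the cones of a fixed fan, and their values at the generators are affine in $x$. So the conditions on $(x,\xi,m)$ in \eqref{F} are finitely many rational linear inequalities. Since $\gra F$ is closed, $F$ is rational and polyhedral.

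Clearly $F(0)=\{0\}$. If $0\in F(x)$, then $\xi=-me_1$ and $2s=-m$ in \eqref{F}. By homogeneity,
\[
2KH^2\le2g+\kappa\rho=\langle\xi,p\rangle\le\kappa|z_1|\le H^2.
\]
Hence $p=0$, so $m=0$ and $s=0$.
\end{proof}

\subsection{From invariant functions to kernels}

\begin{proof}[Proof of Theorem~\ref{t:transfer}\ref{i:suff}]
Invariance gives $|U(z)-U(z')|\le2Ld$ for all $z,z'$. Define the Lipschitz function
\[
u(p)=\max\{U(z)-L(\lambda+d)_+,\ U(z')-L(d-\lambda)_+\}.
\]
Then $u=U(z)$ when $\lambda\le-d$, and $u=U(z')$ when $\lambda\ge d$. In particular $u=z_1$ where $\rho>0$. We claim that along every line
\begin{equation}\label{control}
\ddot g\ge2\dot u^2\quad\text{almost everywhere.}
\end{equation}
The line splits into finitely many intervals of three kinds. If $\lambda\le-d$, then $\beta_1=\dots=\beta_k=0$, so $\ddot E\ge2\|\dot z\|^2$, while $|\dot u|\le L\|\dot z\|$. The case $\lambda\ge d$ is symmetric. If $|\lambda|<d$, then $\beta_j=\beta_j'=0$ for $j\ge1$, so $\ddot E\ge2M^2$ with $M=\max\{\|\dot z\|_\infty,\|\dot z'\|_\infty,|\dot\beta_0|\}$. Here $|\dot d|\le M$ and $|\dot\lambda|\le|\dot d|+|\dot\beta_0|\le2M$, whence $|\dot u|\le4LM$. As $\ddot g\ge K\ddot E$, this proves \eqref{control}.

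Set
\[
v(p,s)=(p,\,2u(p)-s).
\]
This map is Lipschitz and is its own inverse. We show that $F\circ v^{-1}$ is monotone. Its values are nonempty, so it suffices to subdivide a given segment and check consecutive points. Since $v$ does not change $p$, we may therefore consider two points $(p,s)$ and $(\tilde p,\tilde s)$ such that $\rho$ is affine on $[p,\tilde p]$. Take an element $y$ of $F$ at each point, written as in \eqref{F}, and let $\Delta$ denote the difference between the two points.

Put $\sigma=s-u$. Either $\rho$ vanishes on the whole segment, or $u=z_1$ at both ends. In both cases
\[
\kappa=(\rho-|\sigma|)_+,\qquad m\in\kappa\Sign\sigma,\qquad\Delta m\,\Delta z_1=\Delta m\,\Delta u.
\]
Since $s=u+\sigma$ and $2u-s=u-\sigma$, it follows that
\[
\langle\Delta y,\Delta v\rangle=\langle\Delta\xi,\Delta p\rangle-2(\Delta u)^2+2(\Delta\sigma)^2+\Delta m\,\Delta\sigma.
\]
The definition of $G$, the convexity of $g$ and \eqref{control} give
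\[
\langle\Delta\xi,\Delta p\rangle\ge\int_0^1\ddot g\,d\tau+\Delta\kappa\,\Delta\rho\ge2(\Delta u)^2+\Delta\kappa\,\Delta\rho.
\]
From $m\sigma=\kappa|\sigma|$ and $|m|\le\kappa$ we get $\Delta m\,\Delta\sigma\ge\Delta\kappa\,\Delta|\sigma|$. Also $\Delta\kappa\,\Delta(\rho-|\sigma|)\ge(\Delta\kappa)^2$. Consequently
\[
\langle\Delta y,\Delta v\rangle\ge(\Delta\kappa)^2+2\Delta\kappa\,\Delta|\sigma|+2(\Delta\sigma)^2\ge0.
\]
\end{proof}

\subsection{From kernels to invariant functions}

\begin{lemma}\label{l:wall}
Let $f$ be PLQ and let $v$ be a kernel of $\partial f$ on $\Omega$. Let $\Gamma\subseteq\Omega$ be a connected, relatively open subset of a hyperplane with normal $\nu$. If $\partial f(x)$ is not a singleton for any $x\in\Gamma$, then $\langle\nu,v\rangle$ is constant on $\overline\Gamma\cap\Omega$.
\end{lemma}

\begin{proof}
It suffices to prove local constancy on $\Gamma$, so assume that $\Gamma$ is convex. Take an arrangement for $f$ that includes the hyperplane. Its other members cut $\Gamma$ into finitely many relatively open convex pieces with dense union. On each piece, $\partial f(x)$ is a segment with endpoints $y(x)\pm\eta(x)\nu$, where $y$ and $\eta$ are affine and $\eta>0$. For $x,\tilde x$ in the piece, \eqref{pair} with opposite endpoints yields
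\[
(\eta(x)+\eta(\tilde x))\,|\langle\nu,v(x)-v(\tilde x)\rangle|\le\|y(x)-y(\tilde x)\|\,\|v(x)-v(\tilde x)\|.
\]
The right side is $o(\|x-\tilde x\|)$ as $\tilde x\to x$, because $v$ is continuous. So $\langle\nu,v\rangle$ has zero derivative on each piece. By continuity it takes finitely many values on $\Gamma$, and by connectedness only one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:transfer}\ref{i:nec}]
We may assume that $v(0)=0$ and that $\Omega$ is an open cube centred at $0$. Let $v^1$ and $v^s$ be the coordinates of $v$ that correspond to $z_1$ and $s$.

\smallskip\noindent\emph{Step 1: near $0$, $v^1$ has the sign of $z_1$.}
By \eqref{jump} and \eqref{F}, Lemma~\ref{l:wall} applies to $\Omega\cap\{z_1=0,\ p\ne0\}$. Thus $v^1=0$ on $\Omega\cap\{z_1=0\}$. Let $\Omega'$ be the preimage under $v$ of an open ball centred at $0$ and contained in $v(\Omega)$. The sets $\Omega^\pm=\Omega'\cap\{\pm v^1>0\}$ are connected, they miss $\{z_1=0\}$, and their union is dense in $\Omega'$. Hence they lie on opposite sides of this hyperplane.

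Choose $x\in\Omega'$ with $z_1=0<z_2$, lying on no other hyperplane of an arrangement for $f$. For small $t>0$, the points $x_t^\pm=v^{-1}(v(x)\pm te_1)$ belong to $\Omega^\pm$, and \eqref{pair} gives $\partial_{z_1}f(x_t^+)\ge\partial_{z_1}f(x_t^-)$. Let $t\to0$. By \eqref{jump}, $\partial_{z_1}f$ jumps strictly upwards at $x$, so $\Omega^\pm\subseteq\{\pm z_1>0\}$. Thus $\pm v^1\ge0$ on the open set $\Omega'\cap\{\pm z_1>0\}$. The inequality is strict because $v$ is an open map.

\smallskip\noindent\emph{Step 2: level paths.}
Where $\rho=0$ we have $F(p,s)=\partial g(p)\times\{-2s\}$. Suppose that $\rho=0$ and $g$ is constant on a segment $[p,\tilde p]$, possibly a single point. A subgradient of $g$ at the midpoint is then a subgradient at both ends. So \eqref{pair} gives, within $\Omega$,
\[
(s-\tilde s)\bigl(v^s(p,s)-v^s(\tilde p,\tilde s)\bigr)\le0.
\]
Taking $\tilde p=p$ shows that $v^s(p,\cdot)$ is nonincreasing. Letting $\tilde s\to s$ from both sides shows that $v^s(p,s)=v^s(\tilde p,s)$.

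Fix a rational $\mu_0>0$ with $[-\mu_0,\mu_0]^n\subseteq\Omega'$. Fix a rational $r>0$ such that $H(\bar p,0)\le\mu_0$ whenever $\|\bar p\|_\infty\le2r$; in particular $2r\le\mu_0$. We complete every such $\bar p$ by $\mu=\mu_0-H(\bar p,0)$, so that $H(p)=\mu_0$. This turns polygonal paths into polygonal paths. We conclude that
\begin{equation}\label{level}
v^s(p,0)\text{ is constant along polygonal paths in $\bar p$ on which $\rho=0$ and $E$ is constant.}
\end{equation}

\smallskip\noindent\emph{Step 3: erasing a register.}
For $z,z'\in[-r,r]^k$ and $|\lambda|\le2r$, let $P(z,z',\lambda)$ be the completed point with
\[
b=0,\qquad\zeta_j=(r^2-z_j^2)^{1/2},\qquad\zeta_j'=(r^2-z_j'^2)^{1/2}.
\]
Fix $z\in\Pi$ and $\lambda=-2r$. As long as $\|\omega_j'\|\le r$ and $|b_j|\le r$ for all $j$, we have $d\le r$, and hence
\[
\rho=\beta_0=\beta_j=0,\qquad\beta_j'=b_j.
\]
Start from $b=0$ and $\|\omega_j'\|=r$. Move $b_j$ from $0$ to $\pm|\langle o_\pm^\perp,\omega_j'\rangle|$. Then move $\omega_j'$ in a straight line to its mirror image in the line $\R o_\pm$, and return $b_j$ to $0$. By \eqref{cell}, $E$ is constant along this path, so neither reflection changes $v^s(p,0)$.

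The product of the two reflections is a rotation whose angle has cosine $-7/25$. This angle is an irrational multiple of $\pi$, so its orbits are dense in the circle. By continuity, $v^s(P(z,z',-2r),0)$ does not depend on $z'$. Call it $V(z)$. The same argument at $\lambda=2r$, where $\rho$ vanishes identically, shows that $v^s(P(z,z',2r),0)$ is a function $V'(z')$ of $z'$ alone.

If $(z,z')\in R$, then $d=\rho=0$ and $E$ is constant along $\lambda\mapsto P(z,z',\lambda)$. So $V(z)=V'(z')$ by \eqref{level}. Since $R$ contains the diagonal, $V=V'$ on $\Pi\cap[-r,r]^k$. Thus $V(z)=v^s(P(z,z,-2r),0)$ is invariant.

\smallskip\noindent\emph{Step 4: the signs.}
Let $\Gamma=\Omega\cap\{s=z_1,\ z_2<0,\ \lambda<-d\}$. As $d\le\|(z,z')\|_\infty$, any two of its points can be joined by first lowering $\lambda$ and then following a segment. So $\Gamma$ is connected, and $0\in\overline\Gamma$. On $\Gamma$ we have $\kappa=\rho>0$. By \eqref{F} and Lemma~\ref{l:wall}, $v^s=v^1$ on $\overline\Gamma\cap\Omega$.

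Let $0<|a|\le r$ and $p=P(ae_1,ae_1,-2r)$. Then $(p,a)\in\overline\Gamma\cap\Omega'$. For $a>0$, Steps 1 and 2 give
\[
V(ae_1)=v^s(p,0)\ge v^s(p,a)=v^1(p,a)>0.
\]
For $a<0$ both inequalities are reversed.
\end{proof}

\section{Main Results}\label{s4}

We now need a relation that has a Lipschitz invariant function but no computable one with the signs \eqref{signs}. Simulating a machine is not enough, because a long computation can only be stored at a small scale $\eta$. We therefore repeat the computation, and let each repetition advance a coordinate $t$ by $\eta$. The total effect does not depend on the length of the computation.

Take machines $\mathcal M_\pm$ for $A_\pm$ from Lemma~\ref{l:Minsky}, with initial states $q_0^\pm$ and final states $q_f^\pm$. Number all their states by distinct integers $1,\dots,N$. Let $k=8$. Given parameters $h,a,\eta$, write
\[
[q,t,c]=(t,\ qh,\ h,\ a,\ \eta,\ c_1,\ c_2,\ c_3)\in\R^8.
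\]
Let $Z_q$ be the cone of these points for which
\[
0\le t\le a\le h,\qquad0\le\eta\le c_j\le h\quad(j=1,2,3).
\]
The counter value $i$ is stored as $c_j=2^{-i}h$. Put $c^0=(a,h,h)$ and $c^f=(h,h,h)$.

The relation $R$ consists of the diagonal of $\Pi$ and the following pairs. Within each pair the parameters $h,a,\eta$ are the same, and every point $[q,t,c]$ is required to lie in $Z_q$.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} $([q,t,c],[q',t,c'])$ for each transition from $q$ to $q'$. An increment of counter $j$ halves $c_j$, and a decrement doubles it. The zero branch of a test requires $c_j=h$ and leaves $c$ unchanged.
\item\label{R2} $([q_f^\pm,t,c^f],[q_0^\pm,t-\eta,c^0])$.
\item\label{R3} $([q_0^+,a,c^0],[q_0^-,a,c^0])$.
\item\label{R4} $([q_0^\pm,0,c^0],\pm ae_1)$.
\end{enumerate}
This is a finite union of rational polyhedral cones in $\Pi\times\Pi$.

\begin{lemma}\label{l:U}
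There is an invariant $U:\R^8\to\R$ that is $(2N+29)$-Lipschitz for $\|\cdot\|_\infty$ and satisfies $U(z)=z_1$ when $z_2\le0$.
\end{lemma}

\begin{proof}
All Lipschitz constants refer to $\|\cdot\|_\infty$. Let $I_q\subseteq\N^3$ be the set of counter values that form an accepting configuration with the state $q$. On $Z_q$ put $m_j=\log_2(h/c_j)$ and
\[
\theta=\eta\,\bigl(1-4\dist_\infty(m,I_q)\bigr)_+,
\]
with $\theta=0$ if $\eta=0$ or $I_q=\varnothing$. Since $\eta\le c_j\le h$, the function $\theta$ is Lipschitz on $Z_q$ with constant $1+8/\ln2<13$.

The value of $\theta$ is preserved by \ref{R1}. Indeed, if one of the two vectors $m$ is within $1/4$ of a point of $\N^3$, then so is the other, with the same offset. The two lattice points then give consecutive configurations, and one is accepting exactly when the other is.

Choose a $2$-Lipschitz function $\delta:\R\to[0,1]$ that equals $0$ within distance $1/4$ of $A_+$ and $1$ within distance $1/4$ of $A_-$. Put
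\[
D_+=a\,\delta(\log_2(h/a)),\qquad D_-=a-D_+,
\]
with $D_\pm=0$ if $a=0$. These functions take values in $[0,a]$ and have Lipschitz constant at most $1+4/\ln2<7$. For a state $q$ of $\mathcal M_\pm$, define
\[
U=\pm\bigl(a-2\min\{D_\pm,\,(t-\theta)_+\}\bigr)\quad\text{on }Z_q.
\]
On $\{z_2\le0\}$ define $U=z_1$.

Invariance under \ref{R1} is clear. At $[q_0^\pm,t,c^0]$, the inequality $\theta>0$ implies that $\log_2(h/a)$ is within $1/4$ of $A_\pm$, and then $D_\pm=0$. So at these points we always have
\[
U=\pm\bigl(a-2\min\{D_\pm,t\}\bigr).
\]
This gives invariance under \ref{R2}, because $\theta=\eta$ at $[q_f^\pm,t,c^f]$. It gives \ref{R3} because $D_++D_-=a$, and \ref{R4} by taking $t=0$.

On each $Z_q$, the function $U$ is $29$-Lipschitz and $|U|\le a\le h$. Let $z\in Z_q$ and $\eps=\|z-\tilde z\|_\infty$. If $\tilde z\in Z_{\tilde q}$ with $\tilde q\ne q$, then
\[
h\le|qh-\tilde q\tilde h|+\tilde q\,|\tilde h-h|\le(N+1)\eps,
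\]
and likewise for $\tilde h$. Hence $|U(z)-U(\tilde z)|\le2(N+1)\eps$. If $\tilde z_2\le0$, then $h\le\eps$ and $|U(z)-\tilde z_1|\le3\eps$. Thus $U$ is well defined and $(2N+29)$-Lipschitz on its domain. Extend it to $\R^8$ by McShane's theorem. The remaining pairs of $R$ are diagonal, so invariance is preserved.
\end{proof}

\begin{lemma}\label{l:V}
Let $V$ be a continuous invariant function on $\Pi\cap[-r,r]^8$ that satisfies \eqref{signs}. Then every set that computes $V$ has PA degree.
\end{lemma}

\begin{proof}
Fix a rational $h>0$ with $Nh\le r$. For $i\in\N$ let $a=2^{-i}h$, and let $t_i$ be the value of $V$ at $[q_0^+,a,c^0]$ with $\eta=0$.

Suppose that $i\in A_\pm$. The accepting run of $\mathcal M_\pm$ on $i$ is finite. So for $\eta=a/M$, with $M$ a large integer, it is represented by pairs of type \ref{R1} at every $t\in[0,a]$. Together with \ref{R2}, this gives
\[
V[q_0^\pm,t,c^0]=V[q_0^\pm,t-\eta,c^0]\qquad(\eta\le t\le a).
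\]
After $M$ repetitions, \ref{R4} yields $V[q_0^\pm,a,c^0]=V(\pm ae_1)$. Using \ref{R3} and letting $M\to\infty$, we obtain
\begin{equation}\label{ti}
t_i=V(\pm2^{-i}he_1)\qquad\text{for }i\in A_\pm.
\end{equation}

For every $i$, \eqref{signs} implies that at least one of the strict inequalities $t_i>V(-ae_1)$ and $t_i<V(ae_1)$ holds. Approximate the three numbers until one of these inequalities is certified, and put $i$ into $B$ if it is the first one. By \eqref{ti}, $B$ is a separator.
\end{proof}

The next result bounds the difficulty of selection from above.

\begin{proposition}\label{p:upper}
If a rational polyhedral operator has a bi-Lipschitz kernel on $\R^n$, then every set of PA degree computes such a kernel.
\end{proposition}

\begin{proof}
Normalize the given kernel by $v(0)=0$, and let the integer $\Lambda$ bound the Lipschitz constants of $v$ and $v^{-1}$. Consider families of vectors $v(x)\in[-\Lambda\|x\|_1,\Lambda\|x\|_1]^n$ indexed by $x\in\mathbb Q^n$. Code each family by one binary sequence that interleaves the binary expansions of the rescaled coordinates.

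Impose the two Lipschitz inequalities at all rational pairs, and \eqref{pair} at all rational points of the graph. This is a computable list of conditions, and any violation is detected from finitely many digits. The valid codes are therefore the paths of a computable tree, which is infinite by assumption. By Lemma~\ref{l:PA}, a set of PA degree computes a path. It then computes the Lipschitz extension of the coded family. This extension is a kernel, because rational points are dense in the graph.
\end{proof}

\begin{theorem}\label{t:main}
There is a rational PLQ function $f:\R^{43}\to\R$, positively homogeneous of degree two, such that $F=\partial f$ is polyhedral, $\zer F=\{0\}$, and the following hold.
\begin{enumerate}
\item\label{m1} $F$ has a bi-Lipschitz kernel on $\R^{43}$. For every such kernel $v$ and every $\gamma>0$, the operator $\gamma F+v$ is onto, and {\rm(\textbf{GPPA})} converges linearly to $0$ from every starting point.
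\item\label{m2} $F$ has no computable kernel on any neighbourhood of $0$.
\item\label{m3} A set $X\subseteq\N$ computes a local kernel of $F$ if and only if it has PA degree. In that case it computes a bi-Lipschitz kernel on $\R^{43}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:transfer} to the relation $R$ above, with $k=8$ and $L=2N+29$.

\ref{m1}: The kernel exists by Lemma~\ref{l:U} and Theorem~\ref{t:transfer}\ref{i:suff}. Let $v$ be any bi-Lipschitz kernel, normalized by $v(0)=0$. The operator $M=F\circ v^{-1}$ is monotone and upper semicontinuous, with nonempty compact convex values.

It is also maximal. Indeed, suppose that $(w,y)$ is monotonically related to $\gra M$. Testing at $w+t\xi$ and letting $t\downarrow0$ gives $\langle y,\xi\rangle\le\max\langle M(w),\xi\rangle$ for every $\xi$, so $y\in M(w)$. By Minty's theorem, $\gamma M+\Id$ is onto, and hence so is $\gamma F+v$.

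Since $\gra F$ is a closed cone and $\zer F=\{0\}$, there is $C$ such that $\|v(x)\|\le C\|y\|$ on $\gra F$. The iterates satisfy $v(x_j)=v(x_{j+1})+\gamma y_j$ with $y_j\in F(x_{j+1})$, and $\langle y_j,v(x_{j+1})\rangle\ge0$. Therefore
\[
\|v(x_j)\|^2\ge(1+\gamma^2C^{-2})\,\|v(x_{j+1})\|^2,
\]
which proves linear convergence.

\ref{m3}: A set that computes a local kernel computes the function $V$ of Theorem~\ref{t:transfer}\ref{i:nec}. By Lemma~\ref{l:V} it has PA degree. The converse follows from \ref{m1} and Proposition~\ref{p:upper}.

\ref{m2}: This follows from \ref{m3}, since no separator is computable.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Since $F(0)=\{0\}$ and $F$ is upper semicontinuous, Theorem~\ref{t:main}\ref{m2} remains true if \eqref{pair} is imposed only on a neighbourhood of $(0,0)$ in $\gra F$.
\item Allowing noncomputable constants in a formula does not help. By \eqref{signs} and \eqref{ti}, the function $a\mapsto V[q_0^+,a,c^0]$, with $h$ fixed and $\eta=0$, changes sign infinitely often. So no local kernel is semialgebraic, or definable in any o-minimal expansion of the real field, even with arbitrary real parameters.
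\item By Theorem~\ref{t:main}\ref{m3} and Proposition~\ref{p:upper}, our example is as hard as any rational polyhedral operator with a bi-Lipschitz kernel. A set that computes a kernel for it computes a kernel for each of them.
\end{enumerate}
\end{remark}

\section{Selecting Kernels for Strongly Monotone Pairs}\label{s5}

Let $F$ be a rational polyhedral operator. Let $Y$ be a rational polytope with nonempty interior, at each point of which $S=F^{-1}$ has exactly one value. Then $S$ is piecewise affine on $Y$, so $Y$ is covered by finitely many full-dimensional rational polytopes $P_j$ on which $S(y)=B_jy+c_j$. Put $F_Y(x)=F(x)\cap Y$, and fix a rational cube $Q$ that contains $S(Y)$ in its interior. As in the strongly monotone setting of \cite{LDT}, we do not require $v$ to be injective outside the domain of the operator.

The assumption on $S$ holds for every $Y$ if $(F,v)$ is strongly monotone, $v$ is Lipschitz and $\gamma F+v$ is onto. Indeed, for each $y$ the transformed resolvent of $\gamma(F-y)$ is then a contraction of $\R^n$ \cite[Section~3]{LDT}.

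\medskip\noindent\textbf{Procedure (KS).} For $N=1,2,\dots$, consider the arrangement of all hyperplanes that have an equation with integer coefficients in $[-N,N]$. Look for a continuous map $w$ on $Q$, equal to $W_\sigma x+w_\sigma$ on each chamber $\sigma$ that meets the interior of $Q$, such that
\begin{equation}\label{LMI}
W_\sigma B_j+B_j^\top W_\sigma^\top\succeq2B_j^\top B_j\quad\text{whenever $P_j\cap S^{-1}(\overline\sigma)$ has nonempty interior.}
\end{equation}
Stop at the first $N$ for which this is feasible. Return a rational solution, composed with the projection onto $Q$.

\medskip
Continuity is a system of linear equations in $(W_\sigma,w_\sigma)$. So each stage is a semidefinite feasibility problem with rational data, which is decidable by Tarski's theorem.

\begin{theorem}\label{t:strong}
Under the assumptions above, {\rm(\textbf{KS})} stops if and only if $(F_Y,v)$ is strongly monotone for some Lipschitz map $v:\R^n\to\R^n$. In that case it returns a rational piecewise affine map $w$ such that $(F_Y,w)$ is $1$-strongly monotone.
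\end{theorem}

The proof needs piecewise affine approximations that respect convex constraints on derivatives, on the cells of all dimensions at once. Interpolating a Lipschitz map does not respect such constraints, and mollifying it mixes neighbouring cells.

Fix a rational arrangement in some $\R^l$ and a Lipschitz map $v:\Omega\to\R^n$, with $\Omega\subseteq\R^l$ open. For a cell $\sigma$, let $A_\sigma$ be the affine hull of $v(\sigma\cap\Omega)$, and let $D_\sigma v$ be the derivative of $v$ along $\sigma$. Let $C_\sigma(x,\eps)$ be the smallest closed convex set that contains $D_\sigma v(x')$ for almost every $x'\in\sigma\cap\Omega$ with $\|x'-x\|<\eps$. A Lipschitz map $w$ on an open subset of $\Omega$ is an \emph{$\eps$-copy} of $v$ if $\|w-v\|\le\eps$ and, for every cell $\sigma$,
\[
w\text{ maps $\sigma$ into }A_\sigma,\qquad\dist\bigl(D_\sigma w(x),C_\sigma(x,\eps)\bigr)\le\eps\quad\text{for almost every }x\in\sigma.
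\]

\begin{lemma}\label{l:copy}
For every compact $Q_0\subseteq\Omega$ and every $\eps>0$, there is an $\eps$-copy of $v$ on a neighbourhood of $Q_0$ that is affine on the simplices of a finite rational triangulation.
\end{lemma}

\begin{proof}
Call a continuous map \emph{piecewise smooth} if it agrees with a smooth map on each of finitely many rational polyhedra covering its domain. We use three observations.
\begin{enumerate}[(a)]
\item A $\delta$-copy of an $\eps$-copy is an $(\eps+\delta)$-copy.
\item If $(\chi_i)$ is a finite smooth partition of unity and each $w_i$ is an $\eps$-copy near the support of $\chi_i$, then $\sum\chi_iw_i$ is a $C\eps$-copy, where $C$ depends only on $(\chi_i)$. Indeed, its derivative is $\sum\chi_iD_\sigma w_i+\sum(w_i-v)D_\sigma\chi_i$.
\item Near a compact set, a piecewise smooth $\eps$-copy can be replaced by a piecewise affine $2\eps$-copy. Triangulate compatibly with the cells and the pieces, and interpolate on fine edgewise subdivisions \cite{EG}. These have finitely many shapes, so the derivatives converge uniformly on simplices of every dimension. Interpolation preserves the inclusions in $A_\sigma$.
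\end{enumerate}

We argue by induction on the largest codimension of a cell that meets $Q_0$, for all $l$, all arrangements and all $v$. By (b) and (c), it suffices to find around each $x_0\in Q_0$ a fixed neighbourhood on which piecewise smooth $O(\eps)$-copies exist for all small $\eps$.

Let the cell of $x_0$ have codimension $m$. Choose rational affine coordinates $(a,b)\in\R^{l-m}\times\R^m$ in which its affine hull is $\{b=0\}$. In a small box around $x_0$, the cells are the sets $\sigma=\R^{l-m}\times\tau$, where $\tau$ runs through the cells of an arrangement of linear hyperplanes in $\R^m$. Only $\tau=\{0\}$ has codimension $m$. We work in a slightly smaller box. The constants in $O(\cdot)$ depend only on the coordinates and on the Lipschitz constant of $v$.

\smallskip\noindent\emph{Step 1: smoothing in $a$.}
Mollify $v$ in the variable $a$, at scale $\eps$. The result $v_1$ is an $O(\eps)$-copy, $\partial_av_1$ is continuous in $(a,b)$, and $h(a)=v_1(a,0)$ is smooth. If $m=0$, we are done.

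\smallskip\noindent\emph{Step 2: a homogeneous model in $b$.}
Fix $a_0$ and consider the equi-Lipschitz maps
\[
\psi_T(b)=\frac1T\int_T^{2T}e^t\bigl(v_1(a_0,e^{-t}b)-h(a_0)\bigr)\,dt.
\]
For fixed $b$ and $\varsigma>0$ we have $\psi_T(\varsigma b)-\varsigma\psi_T(b)\to0$ as $T\to\infty$. So a subsequence converges locally uniformly to a positively homogeneous Lipschitz map $\psi$. It sends $\tau$ into the direction space of $A_\sigma$.

The derivative $D_\tau\psi_T$ is an average of derivatives of $v_1(a_0,\cdot)$ at points tending to $0$, where $\partial_av_1$ tends to $h'(a_0)$. Closed convex constraints survive averaging and weak limits. Hence
\begin{equation}\label{model}
\bigl(h'(a_0),D_\tau\psi(b)\bigr)\in C_\sigma\bigl((a_0,0),O(\eps)\bigr)\quad\text{for almost every }b\in\tau.
\end{equation}

\smallskip\noindent\emph{Step 3: making the model piecewise linear.}
By induction, $\psi$ has a piecewise affine $\eps$-copy near $\Gamma=\{\|b\|_\infty=1\}$. Let $\hat\psi$ be the positively homogeneous extension of its restriction to $\Gamma$.

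Consider a piece of full dimension in $\tau$ whose closure meets $\Gamma$, and write the copy there as $Bb+c$, with $B$ linear on the span of $\tau$. Euler's identity $D_\tau\psi(b)b=\psi(b)$ and the definition of a copy give $Bb=\psi(b)+O(\eps)$ at the points of $\Gamma$ in this piece. Thus $c=O(\eps)$. On the cone over these points, $\hat\psi(b)=Bb+c\|b\|_\infty$. So $\hat\psi$ is piecewise linear, it sends $\tau$ into the direction space of $A_\sigma$, and it satisfies \eqref{model} up to an error $O(\eps)$.

\smallskip\noindent\emph{Step 4: gluing along $\{b=0\}$.}
Take a finite smooth partition of unity $(\chi_i)$ in the variable $a$, and points $a_i$, such that $\|a-a_i\|\le\eps$ and $\|h'(a)-h'(a_i)\|\le\eps$ on the support of $\chi_i$. With $\hat\psi_i$ the model at $a_i$, put
\[
w_0(a,b)=h(a)+\sum_i\chi_i(a)\hat\psi_i(b).
\]
This map is piecewise smooth, it sends $\sigma$ into $A_\sigma$, and $\|w_0-v_1\|=O(\|b\|)$. The terms of its derivative that contain $\nabla\chi_i$ tend to $0$ with $b$. So, by \eqref{model}, $w_0$ is an $O(\eps)$-copy on $\{\|b\|<r\}$ for some $r\in(0,\eps)$.

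\smallskip\noindent\emph{Step 5: gluing to the rest.}
Choose $r'\in(0,r)$ and a smooth cutoff $\chi(b)\in[0,1]$ that is supported in $\{\|b\|<r\}$, equals $1$ for $\|b\|\le r'$, and satisfies $\|b\|\,\|\nabla\chi(b)\|\le\eps$. A slowly varying function of $\log\|b\|$ has these properties. Then $w_1=\chi w_0+(1-\chi)v_1$ is an $O(\eps)$-copy, and it is piecewise smooth for $\|b\|<r'$.

By induction, $w_1$ has piecewise affine $\delta$-copies near the part of the box where $\|b\|\ge r'/2$, for every $\delta>0$. Glue one of them to $w_1$ by a fixed partition of unity whose transition lies in $r'/2<\|b\|<r'$. By (a) and (b), for small $\delta$ the result is a piecewise smooth $O(\eps)$-copy of $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:strong}]
If $w$ satisfies \eqref{LMI}, then $T=w\circ S$ satisfies $\langle DT\,\eta,\eta\rangle\ge\|DS\,\eta\|^2$ on each full-dimensional piece of $Y$. Integrating along a segment and using Jensen's inequality, we get
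\[
\langle T(y)-T(\tilde y),y-\tilde y\rangle\ge\|S(y)-S(\tilde y)\|^2.
\]
This holds first for generic $y,\tilde y\in Y$, and then for all of them by continuity. So $(F_Y,w)$ is $1$-strongly monotone.

Conversely, let $(F_Y,v)$ be $\alpha$-strongly monotone with $v$ Lipschitz. Take a rational arrangement such that each $S(P_j)$ is a union of cells. Let $\sigma\subseteq S(P_j)$ be a cell whose dimension is the rank of $B_j$. Its direction space is $\ran B_j$, and each of its points is the image of an interior point of $P_j$. Differentiating the inequality of strong monotonicity shows that, almost everywhere on $\sigma$, the map $W=D_\sigma v$ satisfies
\begin{equation}\label{diff}
\langle WB_j\eta,\eta\rangle\ge\alpha\|B_j\eta\|^2\qquad(\eta\in\R^n).
\end{equation}
Adding an arbitrary element of $\ker B_j$ to $\eta$, we see that \eqref{diff} forces
\begin{equation}\label{orth}
\ran(WB_j)\subseteq(\ker B_j)^\perp.
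\end{equation}
Thus the direction space of $A_\sigma$ is orthogonal to $\ker B_j$.

Let $w$ be an $\eps$-copy of $v$ near $Q$, given by Lemma~\ref{l:copy}. Then $D_\sigma w$ satisfies \eqref{orth} exactly. It also lies within $\eps$ of the closed convex set defined by \eqref{diff}. By \eqref{orth} we need only test $\eta\in(\ker B_j)^\perp$, where $\|\eta\|\le C\|B_j\eta\|$. So, for small $\eps$, $D_\sigma w$ satisfies \eqref{diff} with $\alpha/2$ in place of $\alpha$. Almost every point of $P_j$ is sent by $S$ into such a cell $\sigma$. Since $w$ has a rational triangulation, $2w/\alpha$ solves \eqref{LMI} for all large $N$.

Finally, a feasible stage has a rational solution. All its solutions lie in the rational subspace defined by continuity and by \eqref{orth}. Twice a solution is an interior point of the feasible set relative to this subspace. So a rational solution exists and can be found by enumeration.
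\end{proof}

\begin{corollary}
Suppose that {\rm(\textbf{KS})} returns $w$ and that $Y$ contains the ball of radius $\varrho>0$ centred at $0$. Let $x^*=S(0)$, $x_0\in\R^n$ and $\gamma>0$, with $\gamma\varrho\ge\|w(x_0)-w(x^*)\|$. Then {\rm(\textbf{GPPA})} for the pair $(F_Y,w)$ is well defined and converges linearly to the solution $x^*$ of \eqref{main}.
\end{corollary}

\begin{proof}
Put $\delta_j=\|w(x_j)-w(x^*)\|$ and suppose that $\delta_j\le\gamma\varrho$. The continuous, strongly monotone map $y\mapsto\gamma y+w(S(y))-w(x_j)$ has nonnegative inner product with $y$ when $\|y\|=\varrho$. So it has a unique zero $y_j$ in $Y$, and $x_{j+1}=S(y_j)$. Strong monotonicity of the pair gives
\[
\gamma\|x_{j+1}-x^*\|^2+\delta_{j+1}^2\le\delta_j\delta_{j+1}.
\]
If $L>0$ is a Lipschitz constant of $w$, it follows that $\delta_{j+1}\le\delta_j/(1+\gamma L^{-2})$ and $\gamma\|x_{j+1}-x^*\|^2\le\delta_j^2$. The conclusion follows by induction.
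\end{proof}

\section{Conclusion}\label{s6}

For rational polyhedral operators, the selection problem raised in \cite{LDT} has two different answers. Under strong monotonicity with a Lipschitz kernel, and with the values restricted to a polytope on which the inverse is a single-valued map, a piecewise affine kernel exists and can be found. Under plain monotonicity, a bi-Lipschitz kernel may exist while every kernel is noncomputable, even near a unique solution. Thus the explicit kernels available for quadratic functions have no counterpart for piecewise quadratic ones in general.

We have not tried to minimize the dimension $43$. We leave open the smallest dimension in which this phenomenon occurs, and whether Theorem~\ref{t:strong} holds with $Y=\R^n$.

\begin{thebibliography}{99}

\bibitem{ACL} S. Adly, M. G. Cojocaru, B. K. Le, State-dependent sweeping processes: asymptotic behavior and algorithmic approaches, \emph{J. Optim. Theory Appl.} 202 (2024), 932--948.

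\bibitem{BBKPT} V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, J. N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, \emph{Theoret. Comput. Sci.} 255 (2001), 687--696.

\bibitem{BC} M. N. B\`ui, P. L. Combettes, Warped proximal iterations for monotone inclusions, \emph{J. Math. Anal. Appl.} 491 (2020), 124315.

\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{EG} H. Edelsbrunner, D. R. Grayson, Edgewise subdivision of a simplex, \emph{Discrete Comput. Geom.} 24 (2000), 707--719.

\bibitem{JS} C. G. Jockusch, R. I. Soare, $\Pi^0_1$ classes and degrees of theories, \emph{Trans. Amer. Math. Soc.} 173 (1972), 33--56.

\bibitem{JR} M. Johansson, A. Rantzer, Computation of piecewise quadratic Lyapunov functions for hybrid systems, \emph{IEEE Trans. Automat. Control} 43 (1998), 555--559.

\bibitem{KCG} P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, \emph{Theoret. Comput. Sci.} 132 (1994), 113--128.

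\bibitem{Korda} M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058, 2026.

\bibitem{LDT} B. K. Le, M. N. Dao, M. Th\'era, Solving non-monotone inclusions using monotonicity of pairs of operators, \emph{J. Optim. Theory Appl.} 207 (2025), article 18.

\bibitem{LMT} B. K. Le, Z. Mazgouri, M. Th\'era, Monotonicity of pairs of operators and generalized inertial proximal method, arXiv:2601.12738, 2026.

\bibitem{LMT2} B. K. Le, Z. Mazgouri, M. Th\'era, Splitting algorithms using pairs monotonicity to solve the sum of two non-monotone operators problem, arXiv:2609.27974, 2026.

\bibitem{Minsky} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{PR} M. B. Pour-El, J. I. Richards, A computable ordinary differential equation which possesses no computable solution, \emph{Ann. Math. Logic} 17 (1979), 61--90.

\bibitem{QWC} H. Qu, Y. Wu, T. Chaffey, Splitting compositions of monotone operators, arXiv:2610.39480, 2026.

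\bibitem{Soare} R. I. Soare, \emph{Turing Computability: Theory and Applications}, Springer, 2016.

\bibitem{Weihrauch} K. Weihrauch, \emph{Computable Analysis: An Introduction}, Springer, 2000.

\end{thebibliography}

\end{document}
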